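\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\scr}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Down}{\mathrm{Down}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\done}{\hfill\rule{.08in}{.08in}\medskip}

\title{Resilient Constrained Consensus over Directed Graphs:\\
The Redundancy Threshold for Uniform Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents on a fixed directed graph access private convex sets in $\R^m$ by projection and must agree on a point common to the sets of all normal agents, each of which has up to $f$ Byzantine neighbors. We extend $k$-redundancy with regularity constant $\mu$ from complete graphs to robust directed graphs. We then determine, to within $f$, the least $k$ for which the number of projections per agent can be bounded independently of both the dimension and the network. It is $f/(4\mu^2)+O(f)$. Let $q=\lfloor k/f\rfloor$. If $\mu^2(4q-3)>1$, a synchronous algorithm that knows the problem parameters reaches accuracy $\epsilon$ with $O(\log(1/\epsilon))$ projections, and its communication and arithmetic are polynomial for fixed $q$ and $\mu$. If $\mu^2(4q-1)\le1$, there are networks of size $e^{O(m)}$ on which every algorithm needs $e^{\Omega(m)}$ projections.
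\end{abstract}

\section{Introduction}

In constrained consensus, agents seek a common point of their private convex sets by exchanging messages and projecting onto those sets \cite{nop,nl}. Byzantine agents make this difficult in high dimensions. Scalar consensus tolerates $f$ Byzantine neighbors per agent on any $(2f+1)$-robust graph \cite{leblanc}; see also \cite{vtl}. The usual analysis of projection algorithms, however, needs each update to lie in the convex hull of normal values, and in $\R^m$ this takes more than $(m+1)f$ values \cite{vg,mh}. Accordingly, the algorithms for general graphs of Wang, Mou and Sundaram \cite{wms}, and of \cite{zhuopt} for optimization, need a number of neighbors proportional to $mf$. The dependence on $m$ can be avoided by weakening convex hull validity in unconstrained consensus \cite{abbas,ms}, or by letting the agents transmit their entire sets \cite{lv}. Neither approach gives an algorithm that works with projections.

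Zhu, Lin, Velasquez and Liu \cite{zhu}, using a filter from \cite{gdv}, found a condition that does not involve the dimension. Suppose that the graph is complete, that the intersection is a single point, and that any $n-k$ normal agents among the $n$ agents determine this point with regularity constant $\mu$. Their algorithm converges exponentially if $k>4f/\mu^2+2f-1$, and it requires $k\ge2f$. They left open both the gap between these conditions and the case of incomplete graphs.

This paper treats the two questions together. On general directed graphs, the order $f/\mu^2$ turns out to be the correct one for rates that are independent of the dimension and the network, and the correct constant is $1/4$. Our sufficient condition allows intersections of any shape, and it reduces to $k\ge2f$ when $\mu>1/\sqrt5$. Our necessary condition applies to every algorithm that accesses the sets by projection. The two differ by at most $f$. The algorithm uses auxiliary variables, and we show that rules which only filter the neighbors' states and project cannot achieve the same result if they follow large majorities.

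\section{Problem and Results}

There are $n$ agents on a fixed directed graph $\mathbb G$ without self-loops, and they communicate in synchronous rounds. The \emph{neighbors} of an agent are those from which it receives messages. Let $\scr H$ be the set of normal agents. The other agents are Byzantine. They know the whole execution and may send arbitrary, conflicting values. Missing values are read as zero. Each normal agent has at most $f\ge1$ Byzantine neighbors, which covers the case of $f$ Byzantine agents in total.

Agent $i\in\scr H$ has a closed convex set $\scr X_i\subseteq\R^m$, which it accesses only through the Euclidean projection $\mathrm P_{\scr X_i}[\cdot]$. The set $\scr X=\bigcap_{i\in\scr H}\scr X_i$ is nonempty, and the normal agents must converge to a common point of it. A \emph{network} consists of $\mathbb G$, $\scr H$ and the sets $\scr X_i$.

\begin{definition}\label{def}
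A nonempty set $\scr S\subseteq\scr H$ is \emph{$k$-cohesive} if each of its members has at most $k$ neighbors outside $\scr S$. For $\mu\in(0,1]$, a network is \emph{$(k,\mu)$-redundant} if any two $k$-cohesive sets intersect, and every $k$-cohesive set $\scr S$ satisfies
\begin{equation}\label{mu}
\max_{i\in\scr S}\dist(x,\scr X_i)\ge\mu\,\dist(x,\scr X),\qquad x\in\R^m.
\end{equation}
\end{definition}

\smallskip
The first requirement holds whenever $\mathbb G$ is $(k+1)$-robust in the sense of \cite{leblanc}. On a complete graph, $\scr S$ is $k$-cohesive exactly when $|\scr S|\ge n-k$. The first requirement then holds if $n>2k$, and the second is precisely the redundancy and regularity assumption of \cite{zhu}. The property is preserved when $k$ decreases. Throughout,
\[
q=\lfloor k/f\rfloor .
\]

To count rounds, take $\scr A_0\subseteq\scr H$ and an integer $h\ge0$. Form $\scr A_{t+1}$ by adding to $\scr A_t$ all normal agents with more than $h$ neighbors in $\scr A_t$. The network has \emph{depth} at most $L\ge1$ if $\scr A_{L+1}=\scr A_L$ for all $\scr A_0$ and $h$. One may always take $L=n$.

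We begin with the necessary condition.

\begin{theorem}\label{thm:lower}
Fix $f,k,\mu$ such that $k<2f$ or $\mu^2(4q-1)\le1$. There is $c>0$ for which the following holds for all large $m$. On some graph with $e^{O(m)}$ agents there is a family of $(k,\mu)$-redundant networks, each of depth $O(m)$ and with $\scr X$ a single unit vector, with this property. Suppose that an algorithm makes at most $Q$ projections per agent and that, on each network of the family, with probability at least $1/2$, all normal agents output points within $1/2$ of $\scr X$. Then $Q\ge e^{cm}$.
\end{theorem}

\smallskip
The algorithm in Theorem~\ref{thm:lower} may know the graph and the family, and may use unlimited communication and computation. The networks have more than $f$ Byzantine agents in total, so the theorem makes no claim about complete graphs.

We next describe an algorithm for the case $\mu^2(4q-3)>1$, in which $q\ge2$. The agents share a coordinate system and know $f,k,\mu,n$, a depth bound $L$, and a positive number $R_0\ge\dist(0,\scr X)$. They need no identifiers and no other knowledge of the graph. Put
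\begin{gather*}
\Delta=\mu-\frac1{\sqrt{4q-3}},\qquad \kappa=\frac{\Delta^2}{50},\\
\rho=1-\frac{\Delta^2}{400},\qquad \eta=\frac{c_0\Delta^2}{q},
\end{gather*}
where $c_0>0$ is a sufficiently small absolute constant.

The agents also share the matrices $G_1,\dots,G_N\in\R^{D\times m}$ of Lemma~\ref{lem:sketch} below, where $N=5m(n+1)^2$ and $D=O(\eta^{-6}\log(2n))$. These are fixed once and may be known to the Byzantine agents. Let $W$ be the set of points of $(\eta/\sqrt D)\mathbb Z^D$ in the unit ball. Every point of the ball is within $\eta$ of $W$, and comparing volumes gives $|W|\le(9/\eta)^D$. Let $P=\sum_{r=0}^{q-2}|W|^r$, and define $\delta\in(0,\eta)$ by
\begin{equation}\label{delta}
\sqrt{2q\delta}+4q\delta P/\kappa=\eta/(2\sqrt m).
\end{equation}

All communication uses the following operations on scalars.
\begin{itemize}
\item $\Up_h$ lasts $L$ rounds. In each round, an agent replaces its value by the $(h+1)$-th largest received value, if that exists and exceeds its own. $\Down_h$ is the mirror image.
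\item A \emph{midpoint step} applies $\Up_f$ and $\Down_f$ to two copies of the values. Each agent keeps the mean of its two results.
\item $\Est_h$ applies $\Up_h$, then $\Down_f$, and then $\lceil\log_2((N+2)/\delta)\rceil$ midpoint steps.
\end{itemize}

Agent $i$ keeps an auxiliary point $y_i(t)$, with $y_i(0)=0$. Let $R(t)=R_0\rho^t$. Iteration $t$ has four steps. Steps 2 and 3 run in parallel for $b=1,\dots,N$, and we mostly suppress $b$.

\emph{Step 1.} Set
\[
x_i(t)=\mathrm P_{\scr X_i}[y_i(t)],\qquad p_i=\frac{x_i(t)-y_i(t)}{R(t)}.
\]

\emph{Step 2.} In parallel for all sequences $s=(w_1,\dots,w_r)\in W^r$ with $1\le r\le q-1$, run $\Est_{rf}$ on the values
\[
\psi_i(s)=\max\Big\{0,\ \max_{l\le r}\big(\|p_i\|^2-\ip{G_bp_i}{w_l}\big)\Big\}.
\]
Call the result $\phi_i(s)$. For the empty sequence, $\psi_i=\phi_i=0$.

\emph{Step 3.} For each $s$ of length $0,\dots,q-2$, consider the following function of a probability distribution $\nu$ on $W$:
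\[
J(\nu)=\|\E_\nu w\|^2+(q-1)\big(\E_\nu\phi_i(s,w)-\phi_i(s)\big).
\]
Find an approximate minimizer $\nu_s$, with mean $g_s$, in the sense that for all $v\in W$,
\begin{multline}\label{opt}
2\ip{g_s}{v-g_s}\\
+(q-1)\big(\phi_i(s,v)-\E_{\nu_s}\phi_i(s,w)\big)\ge-\delta .
\end{multline}
Let $J_s=J(\nu_s)$ and $\omega_s=\max\{J_s-\kappa,0\}$, and set
\begin{equation}\label{g}
g_{i,b}=\frac{\sum_s\omega_sg_s}{\max\{\kappa,\sum_s\omega_s\}}.
\end{equation}

\emph{Step 4.} Let $u_i=\frac1N\sum_bG_b^\top g_{i,b}$. Obtain $y_i(t+1)$ by applying two midpoint steps to each coordinate of $y_i(t)+R(t)u_i$.

\begin{remark}
A point of $W$ is a guess for the sketched displacement to $\scr X$, and $\psi_i$ measures how strongly agent $i$'s projection contradicts a sequence of guesses. If the surviving guesses lie on one side of the origin, the agents move that way. Otherwise, the projections of some cohesive set lie in a ball of radius about $R(t)/(2\sqrt q)$, and \eqref{mu} shows that $R(t)$ can be reduced.

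The operation $\Up_h$ is a real-valued form of certified propagation \cite{koo}, which is applied to sets in \cite{lv}. The ball comes from Maurey's sampling argument \cite{pisier}; compare the dimension-free Helly theorems of \cite{abmt}. The $G_b$ are Johnson--Lindenstrauss maps \cite{jl}. Running resilient consensus in low-dimensional blocks was proposed in \cite{abbas}. \hfill$\Box$
\end{remark}

\begin{theorem}\label{thm:upper}
Suppose that the network is $(k,\mu)$-redundant and $\mu^2(4q-3)>1$. In every execution of the algorithm there is $x^*\in\scr X$ such that, for all $i\in\scr H$ and $t\ge0$, we have $x_i(t)\in\scr X_i$ and
\[
\|x_i(t)-x^*\|\le\frac{800R_0}{\Delta^2}\Big(1-\frac{\Delta^2}{400}\Big)^t .
\]
An iteration uses one projection per agent. For fixed $q$ and $\mu$, it takes $O(L\log(2mn))$ rounds, and the numbers of transmitted scalars and arithmetic operations are polynomial in $m$ and $n$, given $L\le n$.
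\end{theorem}

\smallskip
The degree of these polynomials is large and grows with $q$ and $1/\Delta$. The algorithm is meant to locate the threshold and is not practical as it stands.

Say that $(f,k,\mu)$ admits a \emph{uniform rate} if, for every $\epsilon>0$, the normal agents of any $(k,\mu)$-redundant network can come within $\epsilon R_0$ of a common point of $\scr X$ using a number of projections per agent that depends on neither $m$ nor the network. Let $k^*(f,\mu)$ be the least such $k$. Solving the conditions of the two theorems for $q$ gives the following.

\begin{corollary}\label{cor}
For all $f\ge1$ and $\mu\in(0,1]$,
\[
\max\Big\{2,\Big\lfloor\frac1{4\mu^2}+\frac54\Big\rfloor\Big\}
\le\frac{k^*(f,\mu)}f\le
\Big\lfloor\frac1{4\mu^2}+\frac74\Big\rfloor .
\]
In particular, $k^*=2f$ for $\mu>1/\sqrt5$, and $k^*=f+f/(4\mu^2)$ whenever $1/(4\mu^2)$ is an integer.
\end{corollary}

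\smallskip
For example, $k^*(f,1/10)=26f$, whereas the condition of \cite{zhu} for complete graphs asks for $k\ge402f$.

Finally, we explain why the algorithm has a different form from that of \cite{zhu}. Consider a rule
\begin{equation}\label{filter}
x_i(t+1)=\mathrm P_{\scr X_i}\big[\Phi(x_i(t);\text{ received states})\big],
\end{equation}
where $\Phi$ is a fixed deterministic function shared by all agents. Say that $\Phi$ \emph{follows large majorities} if for every $r$ there is a $K$ with the following property. Whenever at least $K$ received states equal $x+v$ and the others, at most $r$ in number, equal $x-v$, the output at $x$ is $x+\lambda v$ for some $\lambda\ge0$. This holds for the filter of \cite{zhu}, with any positive stepsize and any fixed tie-breaking rule, and for the coordinatewise median and trimmed mean.

\begin{theorem}\label{thm:filter}
Let $\Phi$ follow large majorities and let $k=(m+1)f-1$. There is a $(k,1)$-redundant network, with $f$ Byzantine agents in total, on which \eqref{filter} fails to reach consensus from some initial states.
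\end{theorem}

\section{Analysis}

We prove the three theorems in turn. We often use the fact that a point $p$ of a closed convex set $\scr C$ equals $\mathrm P_{\scr C}[y]$ if and only if
\begin{equation}\label{vi}
\ip{y-p}{v-p}\le0\quad\text{for all }v\in\scr C .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

By increasing $k$, we may assume that $k=(q+1)f-1$ with $q\ge1$, and that $q=1$ or $\mu^2(4q-1)\le1$.

Let $\epsilon\in(0,1/4)$ be small in terms of $q$ and $\mu$. Let $M=q2^\ell$, where $\ell$ is the largest integer with $M\le e^{\epsilon^2m/4}$. There are unit vectors $z_1,\dots,z_M\in\R^m$ with $|\ip{z_a}{z_{a'}}|\le\epsilon$ for $a\ne a'$. Indeed, two independent normalized sign vectors violate this with probability at most $2e^{-\epsilon^2m/2}$ by Hoeffding's inequality, and there are fewer than $M^2/2$ pairs.

Put $K=\lceil1/\epsilon\rceil$, and take $m$ so large that $\ell\ge1$ and $M\ge K$. Let $\scr C$ be the convex hull of all averages of $K$ distinct $z_a$. Every $v\in\scr C$ has $\|v\|^2\le1/K+\epsilon\le2\epsilon$. For an index $a$ and a set $T$ of $q$ indices, define
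\[
\scr C_a=\conv(\scr C\cup\{z_a\}),\qquad
\scr Y_T=\conv\{z_{a'}:a'\in T\}.
\]

\begin{lemma}\label{lem:angle}
If $\epsilon$ is small enough, then for all $T$, $a\in T$ and $x\in\R^m$,
\[
\max\{\dist(x,\scr C_a),\dist(x,\scr Y_T)\}\ge\mu\|x-z_a\|.
\]
\end{lemma}

\emph{Proof of Lemma~\ref{lem:angle}:}
If $q=1$, then $\scr Y_T=\{z_a\}$ and the claim is clear. Let $q\ge2$ and $\theta=\arcsin(1/\sqrt q)$. Since
\[
\sin^2\frac\theta2=\frac1{2q+2\sqrt{q^2-q}}>\frac1{4q-1}\ge\mu^2,
\]
we have $\theta>2\arcsin\mu$.

A nonzero vector in $\scr C_a-z_a$ is a positive multiple of $v-z_a$ with $v\in\scr C$. Its angle with $-z_a$ is therefore at most $\arcsin\sqrt{2\epsilon}$.

A nonzero vector in $\scr Y_T-z_a$ is a positive multiple of $v-z_a$, where $v$ is a convex combination of the other $q-1$ vertices. Here $|\ip v{z_a}|\le\epsilon$ and $\|v\|^2\ge1/(q-1)-\epsilon$. So the cosine of its angle with $-z_a$ is at most
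\[
\frac{1+\epsilon}{\sqrt{q/(q-1)-3\epsilon}},
\]
which tends to $\cos\theta$ as $\epsilon\to0$. For small $\epsilon$, the angle between any two vectors of these two kinds is thus at least $2\arcsin\mu$.

Suppose that both distances were less than $\mu\|x-z_a\|$. The two nearest points to $x$ would then differ from $z_a$. Seen from $z_a$, each would make an angle less than $\arcsin\mu$ with $x$, a contradiction. \done

We now build the graph. The recursion follows the idea of Hirt and Maurer \cite{hm} of realizing an adversary structure by composing threshold gates; see also \cite{kp}.

A \emph{label} is a set of $q$ disjoint intervals in $\{1,\dots,M\}$ whose lengths are powers of two. It is \emph{terminal} if all its intervals are singletons, and we then regard it as a set $T$ of $q$ indices. Given a nonterminal label, split its first longest interval in half. This gives $q+1$ intervals, and deleting each of them in turn gives the $q+1$ \emph{children} of the label.

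The \emph{top} label is the partition of $\{1,\dots,M\}$ into $q$ intervals of length $2^\ell$. We keep only this label and its descendants, at most $M^{2q}$ labels in all. Along a chain of children, the largest length halves within $q$ steps, so every chain has at most $q\ell$ steps.

The top label carries $2k+1$ agents, called \emph{roots}. Every other label carries $f$ agents. The neighbors of an agent with a nonterminal label are the $(q+1)f=k+1$ agents of its children. The neighbors of a terminal agent are the roots. There are $e^{O(m)}$ agents.

For each $a\le M$, define \emph{network $a$} as follows. An agent is normal if one of the intervals in its label contains $a$. Roots hold $\scr C_a$, agents with terminal label $T$ hold $\scr Y_T$, and all others hold $\R^m$. Byzantine agents simply run the algorithm on the sets assigned to them.

\begin{lemma}\label{lem:graph}
In network $a$, each normal agent has at most $f$ Byzantine neighbors. The network is $(k,\mu)$-redundant, has $\scr X=\{z_a\}$, and has depth at most $2q\ell+1$.
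\end{lemma}

\emph{Proof of Lemma~\ref{lem:graph}:}
If a nonterminal label covers $a$, exactly one of its children does not. All roots are normal. This proves the first claim.

Let $\scr S$ be $k$-cohesive. A nonterminal member has $k+1$ neighbors, so one of them is in $\scr S$. Descending, we find a terminal member, whose label $T$ contains $a$. Hence $\scr S$ contains at least $k+1$ of the $2k+1$ roots, and any two cohesive sets intersect. Moreover, $\scr S$ contains holders of both $\scr C_a$ and $\scr Y_T$. All normal sets contain $z_a$ and $\scr H$ is itself cohesive, so Lemma~\ref{lem:angle} gives $\scr X=\{z_a\}$ and \eqref{mu}.

For the depth, note that the normal terminal agents outside $\scr A_0$ have the same neighbors, so they all join at the same step or never. While no terminal agent joins, the rest of the process runs on an acyclic graph and stops within $q\ell$ steps. Thus the terminal agents join by step $q\ell+1$ or never, and the process stops by step $2q\ell+1$. \done

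\emph{Proof of Theorem~\ref{thm:lower}:}
Fix all random choices of the algorithm. Consider the reference execution in which the roots hold $\scr C$ and all other agents hold the sets assigned above, which do not depend on $a$.

Say that a root's projection $p=\mathrm P_{\scr C}[y]$ \emph{exposes} $a$ if $\ip{y-p}{z_a-p}>0$. One projection exposes fewer than $K$ indices. Otherwise the average of $K$ exposed vectors would be a point of $\scr C$ violating \eqref{vi}. So at most $(2k+1)QK$ indices are ever exposed.

If $a$ is not exposed, then \eqref{vi} shows that each of these projections is also the projection onto $\scr C_a$. By induction over the execution, network $a$ then produces exactly the reference execution. Since $\|z_a-z_{a'}\|>1$ for $a\ne a'$, the output of a fixed root in the reference execution is within $1/2$ of at most one $z_a$. The algorithm therefore succeeds on at most $1+(2k+1)QK$ of the $M$ networks. Averaging over the random choices gives
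\[
Q\ge\frac{M/2-1}{(2k+1)K}.
\]
As $M>\frac12e^{\epsilon^2m/4}$, the theorem follows with $c=\epsilon^2/8$. \done

\subsection{Proof of Theorem~\ref{thm:upper}}

We first analyze the scalar operations. Call a nonempty $\scr S\subseteq\scr H$ \emph{$h$-closed} if each member has at most $h$ \emph{normal} neighbors outside $\scr S$. Such a set is $k$-cohesive if $h\le k-f$, and $\scr H$ is $0$-closed. For numbers $a=(a_j)_{j\in\scr H}$, let
\[
V_h(a)=\min_{\scr S\ h\text{-closed}}\ \max_{j\in\scr S}a_j .
\]

\begin{lemma}\label{lem:scalar}
A midpoint step keeps the normal values in the interval they span and at least halves its length. If $f\le h\le k-f$ and all $a_j\in[0,N+2]$, the outputs $\phi_i$ of $\Est_h$ satisfy
\begin{equation}\label{est}
V_h(a)\le\phi_i\le V_{h-f}(a),\qquad|\phi_i-\phi_j|\le\delta
\end{equation}
for all $i,j\in\scr H$.
\end{lemma}

\emph{Proof of Lemma~\ref{lem:scalar}:}
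Let $h\ge f$, and suppose that $\Up_h$ turns $a$ into $a'$. We claim:
\begin{enumerate}
\item[(i)] $a_i\le a_i'\le\max_ja_j$;
\item[(ii)] each $i\in\scr H$ lies in an $h$-closed set on which $a\le a_i'$;
\item[(iii)] if $a\le\theta$ on an $(h-f)$-closed set, then $a'\le\theta$ on it.
\end{enumerate}
Claim (i) holds because any $h+1$ received values include a normal one. For (ii), let $\scr A_0=\{j\in\scr H:a_j>a_i'\}$. By induction, every agent in $\scr A_t$ has a value above $a_i'$ after $t$ rounds. Hence $i\in\scr H\setminus\scr A_L$, and this set is $h$-closed because $\scr A_{L+1}=\scr A_L$. Claim (iii) holds by induction on rounds, since each member has at most $h$ neighbors outside the set. The mirror statements hold for $\Down_h$.

In a midpoint step, let $a_i^-$ and $a_i^+$ be the two results of agent $i$. By (ii), there is an $f$-closed set on which $a\ge a_i^-$, and another on which $a\le a_j^+$. They intersect because $k\ge2f$, so $a_i^-\le a_j^+$. Therefore
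\[
\frac{a_i^-+a_i^+}2-\frac{a_j^-+a_j^+}2\le\frac{a_i^+-a_j^-}2 .
\]
Together with (i), this proves the first assertion.

Now consider $\Est_h$. After $\Up_h$, all normal values are at least $V_h(a)$ by (ii). By (iii), they are at most $V_{h-f}(a)$ on some $(h-f)$-closed set $\scr S$. Let $a''$ be the result of $\Down_f$. The lower bound persists by (i). By (ii), $a'\ge a_i''$ on some $f$-closed set. This set meets $\scr S$, so $a_i''\le V_{h-f}(a)$. The midpoint steps preserve both bounds and reduce the range to $\delta$. \done

The Byzantine agents influence the vectors $p_j$, so the sketches must work for all inputs at once.

\begin{lemma}\label{lem:sketch}
Let $\ell=(n+1)^2$, $N=5m\ell$ and $D=\lceil32\eta^{-6}(2+\ln(2\ell))\rceil$. Draw $G_1,\dots,G_N\in\R^{D\times m}$ with independent centered Gaussian entries of variance $1/D$. With probability at least $1-e^{-N}$, for every set $\scr P$ of at most $n+1$ points in the unit ball, the numbers
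\[
e_b=\max_{u,v\in\scr P}|\ip{G_bu}{G_bv}-\ip uv|
\]
satisfy $\frac1N\sum_be_b\le\eta^3$.
\end{lemma}

\emph{Proof of Lemma~\ref{lem:sketch}:}
Fix indices $l_b\in\{1,\dots,\ell\}$ and signs $\sigma_b$. For $\ell$-tuples $U=(u_l)$ and $V=(v_l)$, let
\[
B(U,V)=\frac1N\sum_b\sigma_b\ip{u_{l_b}}{(G_b^\top G_b-I)v_{l_b}} .
\]
It suffices to show, for all $(2\ell)^N$ choices of indices and signs, that the maximum $\beta$ of $B$ over tuples in the unit ball is at most $\eta^3$. By bilinearity, $\beta$ is attained at unit vectors. Replacing these by points of a $1/4$-net of the sphere changes $B$ by at most $\beta/2$, and there is such a net with at most $9^m$ points. So it suffices that $B\le\eta^3/2$ on all tuples from the net.

For fixed tuples of unit vectors, $B$ is the mean of $ND$ independent variables
\[
Z=\pm(\ip gu\ip gv-\ip uv),
\]
with $g$ standard Gaussian. Since $u+v$ and $u-v$ are orthogonal, $\pm Z$ has the form $\alpha(\zeta_1^2-1)-(1-\alpha)(\zeta_2^2-1)$, with $\alpha\in[0,1]$ and $\zeta_1,\zeta_2$ independent standard normal. For $|\lambda|\le1/4$,
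\[
\E e^{\lambda(\zeta_1^2-1)}=e^{-\lambda}(1-2\lambda)^{-1/2}\le e^{2\lambda^2},
\]
and hence $\E e^{\lambda Z}\le e^{2\lambda^2}$. Markov's inequality with $\lambda=\eta^3/8$ gives $\Pr(B>\eta^3/2)\le e^{-ND\eta^6/32}$. The total failure probability is at most
\[
(2\ell)^N9^{2m\ell}e^{-ND\eta^6/32}\le e^{-N}.
\]
\done

Fix matrices with this property. Taking $\scr P$ to be one unit vector $v$ gives $\frac1N\sum_b\|G_bv\|^2\le1+\eta^3$ and $\|G_bv\|^2\le1+N$. The first bound and the Cauchy--Schwarz inequality give
\begin{equation}\label{decode}
\Big\|\frac1N\sum_bG_b^\top v_b\Big\|^2\le\frac{1+\eta^3}N\sum_b\|v_b\|^2
\end{equation}
for all $v_1,\dots,v_N\in\R^D$.

We will prove by induction on $t$ that, for all $i,j\in\scr H$,
\begin{equation}\label{inv}
\begin{aligned}
\dist(y_i(t),\scr X)&\le R(t),\\
\|y_i(t)-y_j(t)\|_\infty&\le\eta R(t)/\sqrt m .
\end{aligned}
\end{equation}
This holds for $t=0$. Assume it for some $t$. Then $\|p_j\|\le1$ and $0\le\psi_j(s)\le N+2$, so \eqref{est} applies throughout Step~2. The next lemma shows that the agents take nearly the same step.

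\begin{lemma}\label{lem:agree}
For all $i,j\in\scr H$, $\|u_i-u_j\|\le\eta/\sqrt m$.
\end{lemma}

\emph{Proof of Lemma~\ref{lem:agree}:}
Fix $b$ and $s$, and mark the quantities of agent $j$ with primes. Expanding $J$ and averaging \eqref{opt} over $v\sim\nu$ gives
\[
J(\nu)\ge J_s+\|\E_\nu w-g_s\|^2-\delta
\]
for every $\nu$. By \eqref{est}, $|J-J'|\le2(q-1)\delta$ everywhere. Taking $\nu=\nu_s'$, we obtain
\[
J_s'\ge J_s+\|g_s-g_s'\|^2-2q\delta ,
\]
and the same holds with the agents exchanged. Hence $|\omega_s-\omega_s'|\le2q\delta$ and $\|g_s-g_s'\|^2\le2q\delta$.

The denominators in \eqref{g} are at least $\kappa$, so the two vectors of normalized weights differ in $\ell_1$ norm by at most $2\sum_s|\omega_s-\omega_s'|/\kappa\le4q\delta P/\kappa$. All $g_s$ lie in the unit ball. Thus \eqref{delta} gives $\|g_{i,b}-g_{j,b}\|\le\eta/(2\sqrt m)$, and \eqref{decode} finishes the proof. \done

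Now fix $i\in\scr H$ and write $\phi=\phi_i$. Translate and scale so that $y_i(t)=0$ and $R(t)=1$; this preserves \eqref{mu}. Let $z=\mathrm P_{\scr X}[0]$ and $d=\|z\|\le1$. For $j\in\scr H$, we have $\|y_j\|\le\eta$, $y_j+p_j=\mathrm P_{\scr X_j}[y_j]$ and $z\in\scr X_j$. With \eqref{vi}, this gives
\begin{equation}\label{pj}
\dist(p_j,\scr X_j)\le\eta,\qquad\|p_j\|^2\le\ip{p_j}z+\eta .
\end{equation}
Apply Lemma~\ref{lem:sketch} to $\scr P=\{z\}\cup\{p_j:j\in\scr H\}$. Call $b$ \emph{good} if $e_b\le\eta^2$. All but at most $\eta N$ indices are good. For good $b$ and $G=G_b$,
\begin{equation}\label{good}
\|Gz\|\le d+\eta,\qquad\|p_j\|^2-\ip{Gp_j}{Gz}\le2\eta .
\end{equation}
In the rest of the convergence proof, the constants in $O(\cdot)$ are absolute. The next lemma is the only place where \eqref{mu} is used.

\begin{lemma}\label{lem:ball}
Let $b$ be good and $d\ge1/2$. For $s=(w_1,\dots,w_{q-1})\in W^{q-1}$, put
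\[
\xi=\frac{Gz+2\sum_{r=1}^{q-1}w_r}{4q-2}.
\]
Then
\begin{equation}\label{ball}
\mu\Big(d-\frac{\ip\xi{Gz}}d\Big)\le\|\xi\|+\sqrt{\phi(s)}+O(\sqrt\eta).
\end{equation}
\end{lemma}

\emph{Proof of Lemma~\ref{lem:ball}:}
By \eqref{est}, there is a $(q-1)f$-closed set $\scr S$ on which $0\le\psi_j(s)\le\phi(s)$. It is $k$-cohesive since $qf\le k$. The point $2\xi$ is a convex combination of $Gz,w_1,\dots,w_{q-1}$. Hence $\|\xi\|\le1$, and by \eqref{good},
\begin{equation}\label{lens}
\|p_j\|^2-2\ip{Gp_j}\xi\le\phi(s)+2\eta,\qquad j\in\scr S .
\end{equation}

We next lift $\xi$ to $\R^m$. Every $v\in\scr K=\conv(\scr P\cup-\scr P)$ satisfies $\|Gv\|^2\le\|v\|^2+\eta^2$. By the minimax theorem,
\begin{multline*}
\min_{\|x\|\le\|\xi\|}\max_{v\in\scr K}\big(\ip\xi{Gv}-\ip xv\big)\\
=\max_{v\in\scr K}\big(\ip\xi{Gv}-\|\xi\|\|v\|\big)\le\eta .
\end{multline*}
So some $x$ with $\|x\|\le\|\xi\|$ has $|\ip xv-\ip\xi{Gv}|\le\eta$ for all $v\in\scr P$. By \eqref{lens},
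\[
\|x-p_j\|^2\le\|\xi\|^2+\phi(s)+4\eta,\qquad j\in\scr S .
\]
With \eqref{pj}, this gives
\[
\max_{j\in\scr S}\dist(x,\scr X_j)\le\|\xi\|+\sqrt{\phi(s)}+3\sqrt\eta .
\]
On the other hand, $\scr X\subseteq\{v:\ip vz\ge d^2\}$ by \eqref{vi}. Hence
\[
\dist(x,\scr X)\ge d-\frac{\ip xz}d\ge d-\frac{\ip\xi{Gz}}d-2\eta .
\]
Applying \eqref{mu} to $\scr S$ and $x$ proves \eqref{ball}. \done

We measure the progress in block $b$ by the concave function
\[
\Gamma_b(g)=2\ip g{G_bz}-\|g\|^2 .
\]

\begin{lemma}\label{lem:gain}
If $b$ is good, then $\Gamma_b(g_{i,b})\ge-O(q\eta)$. If also $d\ge1-\Delta/2$, then $\Gamma_b(g_{i,b})\ge\kappa-O(q\eta)$.
\end{lemma}

\emph{Proof of Lemma~\ref{lem:gain}:}
Choose $\hat w\in W$ with $\|\hat w-Gz\|\le2\eta$. By \eqref{good} and $\|Gp_j\|\le2$, every normal $j$ has $\psi_j(\hat w)\le6\eta$. Let $s$ have length $r\le q-2$. Use the upper bound in \eqref{est} for $(s,\hat w)$, and the lower bound for $s$, which is trivial if $r=0$. This gives
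\begin{align*}
\phi(s,\hat w)&\le V_{rf}(\psi(s,\hat w))\\
&\le V_{rf}(\psi(s))+6\eta\le\phi(s)+6\eta .
\end{align*}
Putting $v=\hat w$ in \eqref{opt} now yields
\[
2\ip{g_s}{\hat w}-\|g_s\|^2\ge J_s-6(q-1)\eta-\delta .
\]
Thus $\Gamma_b(g_s)\ge\kappa-O(q\eta)$ whenever $\omega_s>0$. The point $g_{i,b}$ is a convex combination of these $g_s$ and the origin, and $\Gamma_b(0)=0$. This proves the first claim. If some $J_s\ge2\kappa$, the origin has weight zero and the second claim follows as well.

It remains to find such an $s$ when $d\ge1-\Delta/2$, in which case $d\ge1/2$. Let $s_0$ be empty. For $r=1,\dots,q-1$, draw $w_r$ from $\nu_{s_{r-1}}$, and set $s_r=(s_{r-1},w_r)$ and $\bar w_r=g_{s_{r-1}}$. The terms involving $\phi$ telescope, so
\begin{align*}
\Theta&:=\frac1{q-1}\sum_{r=1}^{q-1}\E J_{s_{r-1}}\\
&=\frac1{q-1}\sum_{r=1}^{q-1}\E\|\bar w_r\|^2+\E\phi(s_{q-1}).
\end{align*}
Both terms are nonnegative. It suffices to show $\Theta\ge2\kappa$.

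Write the point $\xi$ of Lemma~\ref{lem:ball} for $s_{q-1}$ as $\xi'+\xi''$, where
\[
\xi'=\frac{Gz+2\sum_r(w_r-\bar w_r)}{4q-2},\qquad
\xi''=\frac{\sum_r\bar w_r}{2q-1}.
\]
The vectors $w_r-\bar w_r$ are martingale differences with second moments at most $1$. Therefore
\[
\E\xi'=\frac{Gz}{4q-2},\qquad
\E\|\xi'\|^2\le\frac{\|Gz\|^2+4(q-1)}{(4q-2)^2}.
\]
Jensen's inequality gives $\E\|\xi''\|\le\frac12\min\{1,\sqrt\Theta\}$ and $\E\sqrt{\phi(s_{q-1})}\le\sqrt\Theta$. Take expectations in \eqref{ball}, using $\|Gz\|\le d+\eta$ and $1/2\le d\le1$. We obtain
\[
\mu d\,\frac{4q-3}{4q-2}\le\frac{\sqrt{4q-3}}{4q-2}+2\sqrt\Theta+O(\sqrt\eta).
\]
Since $(4q-2)/(4q-3)\le6/5$, it follows that
\[
\mu-\frac\Delta2\le\mu d\le\mu-\Delta+\frac{12}5\sqrt\Theta+O(\sqrt\eta).
\]
Hence $\sqrt\Theta\ge5\Delta/24-O(\sqrt\eta)\ge\Delta/5$ if $c_0$ is small. That is, $\Theta\ge\Delta^2/25=2\kappa$. \done

\emph{Proof of Theorem~\ref{thm:upper}:}
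Keep the normalization above. By \eqref{decode} and $\|g_{i,b}\|\le1$,
\[
\|z-u_i\|^2\le d^2-\frac1N\sum_b\Gamma_b(g_{i,b})+\eta^3 .
\]
For every $b$, we have $\Gamma_b(g_{i,b})\ge-2\|G_bz\|-1\ge-3-e_b$. So the indices that are not good add at most $O(\eta)$ to the right-hand side. Lemma~\ref{lem:gain} then gives
\[
\|z-u_i\|^2\le
\begin{cases}
1-\kappa+O(q\eta),&d\ge1-\Delta/2,\\
1-\Delta/2+O(q\eta),&d<1-\Delta/2.
\end{cases}
\]
Since $q\eta=c_0\Delta^2$, both bounds are at most $1-\Delta^2/100$ for small $c_0$. Agent $i$ was arbitrary, so in the original coordinates,
\[
\dist\big(y_i(t)+R(t)u_i,\scr X\big)\le(1-\Delta^2/200)R(t)
\]
for all $i\in\scr H$.

By \eqref{inv} and Lemma~\ref{lem:agree}, each coordinate of these points has range at most $2\eta R(t)/\sqrt m$. By Lemma~\ref{lem:scalar}, the two midpoint steps move each point by at most $2\eta R(t)\le\Delta^2R(t)/400$ in total. They also reduce each range to at most $\eta R(t)/(2\sqrt m)\le\eta R(t+1)/\sqrt m$. This proves \eqref{inv} for $t+1$.

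By \eqref{decode} and the bound just used, $\|y_i(t+1)-y_i(t)\|\le2R(t)$. So each $y_i(t)$ converges. By \eqref{inv}, the limits are one point $x^*\in\scr X$. Since $x^*\in\scr X_i$ and projections are nonexpansive,
\[
\|x_i(t)-x^*\|\le\|y_i(t)-x^*\|\le\frac{2R(t)}{1-\rho},
\]
which is the stated bound.

Finally, fix $q$ and $\mu$. Then $D=O(\log(2n))$, so $|W|^{q-1}$, $N$ and $1/\delta$ are polynomial in $m$ and $n$. This gives the bounds on rounds and messages. A distribution satisfying \eqref{opt} can be found by the Frank--Wolfe method \cite{fw}. If \eqref{opt} fails at $v$, mix the current distribution with the point mass at $v$, giving the latter weight $\delta/8$. This lowers $J$ by at least $\delta^2/8-4(\delta/8)^2=\delta^2/16$. The values of $J$ lie in an interval of length $1+q(N+2)$, so polynomially many such updates suffice. \done

\subsection{Proof of Theorem~\ref{thm:filter}}

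Choose $K\ge2k+1$ as in the majority property with $r=k+1$. Let $v_0,\dots,v_m$ be unit vectors forming a regular simplex, so that $\sum_jv_j=0$ and $\ip{v_j}{v_l}=-1/m$ for $j\ne l$. Let $g$ be the output of $\Phi$ at the origin when it receives $f$ copies of each $v_j$, in some fixed order. Some $j$ has $\ip g{v_j}\ge0$; rename the vectors so that $j=0$. Put $x^*=-2mv_0$.

The network has \emph{groups} $j=0,\dots,m$ of $f$ agents placed at $v_j$. It also has \emph{layers} $l=0,\dots,4m^2$ of $K$ agents placed at $-lv_0/(2m)$, so the last layer is at $x^*$. The neighbors are as follows.
\begin{itemize}
\item Layer $0$ hears all groups, in the order fixed above.
\item Every group hears layer $1$.
\item For $0<l<4m^2$, layer $l$ hears all of layer $l-1$ and $k+1$ agents of layer $l+1$.
\item The agents of the last layer hear one another.
\end{itemize}
Group $0$ is Byzantine and always reports $v_0$. The set of each normal agent is the segment from $x^*$ to its position.

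A $k$-cohesive set that meets layer $0$ meets a group, and one that meets a group meets layer $1$. One that meets layer $l$, with $0<l<4m^2$, meets layer $l+1$. So every $k$-cohesive set meets the last layer and therefore contains a majority of it. These agents hold $\{x^*\}=\scr X$, so the network is $(k,1)$-redundant.

By \eqref{vi}, a normal agent at $x$ stays there if its filter output $\Phi$ satisfies $\ip{\Phi-x}{x-x^*}\ge0$. This holds in layer $0$ by the choice of $v_0$, and trivially in the last layer. In the other layers, both vectors are nonnegative multiples of $v_0$. In group $j\ge1$, the inner product is a nonnegative multiple of
\[
\Big\langle-\frac{v_0}{2m}-v_j,\ v_j+2mv_0\Big\rangle=\frac1{2m^2}.
\]
Thus no normal agent ever moves, and consensus is not reached. \done

\section{Conclusion}

For directed graphs with up to $f$ Byzantine neighbors per normal agent, the least redundancy that permits a uniform rate of constrained consensus is $f/(4\mu^2)+O(f)$. Above the threshold, logarithmically many projections suffice in every dimension. Below it, some exponentially large networks force exponentially many.

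Several questions remain. The two bounds of Corollary~\ref{cor} still leave a gap of $f$ for some $\mu$. The lower bound does not cover undirected graphs or a bound on the total number of Byzantine agents. It would also be useful to reach the threshold with an algorithm whose cost is polynomial in $q$ and $1/\Delta$ as well.

\end{document}
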